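# A Dimension-Free Comparison of Invariant Tree-Sliced Wasserstein Distances with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Tree-sliced Wasserstein distances project measures onto systems of lines, among which a splitting map divides the mass. Their purpose is to keep information that single lines lose in high dimension. We bound what any Euclidean-invariant splitting map can keep when the directions are uniformly random.

Consider measures on the unit ball of $\mathbb R^d$ and normalize the distance to have diameter one. Suppose it is at most $\varepsilon^2$ between point masses at most $r\le1$ apart. Append one coordinate that records the norm, and add Gaussian noise of standard deviation $r^2$ to every coordinate. We prove that, for every pair of measures, the distance exceeds the total variation distance of the noisy measures by at most $C\varepsilon$. The constant is absolute, the number of lines is arbitrary, and the exponent in $r^2$ is optimal. The same holds for every rotation-invariant distance that is an $L^1$ norm of linear features of the measures.

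Conversely, the Distance-based Tree-Sliced Wasserstein distance (Db-TSW) simulates this noisy observation for measures on a sphere about its root, given enough lines and a low softmax temperature. Hence, after the data are lifted to a sphere, Db-TSW with $\lceil\exp(r^{-4}\varepsilon^{-2})\rceil$ lines dominates all the distances above up to $C\varepsilon$, in every dimension. Finally, between sub-Gaussian measures on a sphere about the root, the normalized distance tends to zero for every invariant splitting map with $\exp(o(\sqrt d))$ lines, and this order is sharp.

## 1 Introduction

Optimal transport compares probability measures through the geometry of their supports, but it is expensive to compute. The Sliced Wasserstein (SW) distance (Bonneel et al., 2015) lowers the cost by averaging one-dimensional transport problems over random lines. In high dimension much is lost in this way, since most projections of very different distributions look alike (Diaconis & Freedman, 1984).

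Tran et al. (2024) replaced each line by a tree system, a union of lines over which a splitting map distributes the mass of each point. Tran et al. (2025) then singled out the splitting maps that are invariant under the Euclidean group $\mathrm E(d)$. Within this class they chose, on empirical grounds, a softmax of point-to-line distances, which defines Db-TSW. This leaves two questions. What can an invariant splitting map detect in high dimension? Is anything lost by choosing the distance-based one?

We answer both by comparison with a single observation of the data in Gaussian noise. If the noise has standard deviation about $r/\sqrt d$ per coordinate, it moves points by about $r$, and such a comparison is trivial. We show that standard deviation $r^2$ is enough. For large $d$ this noise is far longer than the data, and individual points cannot be recovered.

**Related work.** Sharp Hölder comparisons between sliced and unsliced Wasserstein distances are known in fixed dimension (Carlier et al., 2025; Niles-Weed & Shkrob, 2026; Zighem, 2026). They concern worst-case pairs, and their exponents degenerate as $d$ grows. Total variation after Gaussian smoothing has been studied statistically (Goldfeld et al., 2020; Hore & Barber, 2026). In privacy, spherical-cap and Gaussian mechanisms are optimal for particular accuracy criteria (Asi et al., 2022; Wei et al., 2026). We know of no earlier dimension-free comparison that holds for each pair of measures and for all invariant splitting maps.

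Our proofs borrow several ideas. Conditioning on a Gaussian observation to reduce a covariance is stochastic localization (Eldan, 2020), which we use in the form given by El Alaoui & Montanari (2022). Simulating a channel by a softmax over random codewords is the principle of the likelihood encoder (Song et al., 2016). Assigning a point to its nearest random direction underlies spherical hashing (Andoni et al., 2015) and the protocol of Raz (1999) for the vector-in-subspace problem. The scale $\sqrt d$ in our last theorem is familiar from that problem and its relatives (Gavinsky et al., 2007; Klartag & Regev, 2011). We prove that theorem by a heat-flow argument in the manner of Carlen et al. (2004).

**Contribution.** There are three results.

1. For measures on the unit ball, every normalized tree-sliced distance with uniformly random directions and an invariant splitting map is bounded by a Gaussian-smoothed total variation distance, plus an error that depends only on how well it resolves single points (Theorem 4.1).
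2. For measures on a sphere about the root, low-temperature Db-TSW with $k\le e^d$ lines satisfies a reverse inequality (Theorem 5.1). After a lift to a sphere, it therefore dominates every invariant splitting map of given resolution up to an additive error, with a number of lines independent of $d$ (Corollary 5.2). For the nearest-line map we find the sharp noise levels in both directions (Theorem 5.3).
3. For sub-Gaussian measures on a sphere about the root, any invariant splitting map needs $\exp(\Omega(\sqrt d))$ lines to separate a pair by a fixed fraction of the diameter. Db-TSW attains this order on an explicit pair (Theorem 6.1).

**Organization.** Section 2 fixes notation. Section 3 reviews Db-TSW and defines the class of distances under study. Sections 4 and 5 contain the two comparisons, and Section 6 treats the number of lines. Appendix A lists the standard facts that we use, and Appendix B contains all proofs.

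## 2 Preliminaries

Throughout, $d\ge2$, $B$ is the closed unit ball of $\mathbb R^d$, and $\mathbb S^{d-1}$ is its boundary. The letters $c,C$ denote positive absolute constants that may change from line to line. The letter $Z$ denotes a standard Gaussian vector independent of everything else. Total variation, written $\mathrm{TV}$, takes values in $[0,1]$.

**Wasserstein Distance.** On a metric space, $\mathrm W_1(\mu,\nu)$ is the least expected distance between random points with laws $\mu$ and $\nu$. It equals the supremum of $\int\psi\,d(\mu-\nu)$ over $1$-Lipschitz functions $\psi$.

**Gaussian-Smoothed Total Variation.** For $y\in B$, put
$$\Phi(y)=\big(y,\sqrt{2-|y|^2}\big)\in\mathbb R^{d+1}.$$
For $s>0$ and $Y\sim\mu\in\mathcal P(B)$, let $\Gamma_s\mu$ be the law of $\sqrt s\,\Phi(Y)+Z$. Define
$$G_s(\mu,\nu)=\mathrm{TV}(\Gamma_s\mu,\Gamma_s\nu).$$
This corresponds to noise of standard deviation $s^{-1/2}$ per coordinate. The last coordinate of $\Phi$ records the norm, which the noise would otherwise hide in high dimension. For measures on $\mathbb S^{d-1}$ it is constant and can be omitted.

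## 3 Db-TSW and the Resolution of Invariant Distances

### 3.1 Review of Db-TSW

A *tree system* $\mathcal L=(x;\theta_1,\dots,\theta_k)$ consists of the lines $l_i=x+\mathbb R\theta_i$, with $\theta_i\in\mathbb S^{d-1}$. As a metric space it is a union of $2k$ rays glued at the root $x$. As in Tran et al. (2025), the directions are either *independent* and uniform, or a uniform *orthonormal* family with $k\le d$. Unless we say otherwise, both samplers are allowed.

A *splitting map* assigns a probability vector $(\alpha_i(y,\mathcal L))_{i\le k}$ to each point and tree system. We only require it to be Borel. It is *invariant* if $\alpha(gy,g\mathcal L)=\alpha(y,\mathcal L)$ for all $g\in\mathrm E(d)$. The transform $\mathcal R^\alpha_{\mathcal L}$ sends the fraction $\alpha_i(y,\mathcal L)$ of the mass at $y$ to the point with coordinate $\langle y-x,\theta_i\rangle$ on $l_i$. For a fixed root, the closed form for transport on trees (Le et al., 2019) gives
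$$
\begin{aligned}
\mathrm{TSW}^\alpha_x(\mu,\nu)&:=\mathbb E_{\mathcal L}\,\mathrm W_1(\mathcal R^\alpha_{\mathcal L}\mu,\mathcal R^\alpha_{\mathcal L}\nu)\\
&=\mathbb E_{\mathcal L}\sum_{i,\pm}\int_0^\infty\Big|\int\alpha_i(y,\mathcal L)\,\mathbf 1\{\pm\langle y-x,\theta_i\rangle>t\}\,d(\mu-\nu)(y)\Big|\,dt .
\end{aligned}\tag{1}
$$

The *softmax map* with inverse temperature $\beta\ge0$ is
$$\alpha_i(y,\mathcal L)=\frac{e^{-\beta\operatorname{dist}(y,l_i)}}{\sum_je^{-\beta\operatorname{dist}(y,l_j)}}.$$
The tuning parameter of Tran et al. (2025) is $-\beta$. The limit $\beta=\infty$ is the *nearest-line map*. We write $\text{Db-TSW}_{k,\beta}$ for (1) with this map and root $x=0$.

### 3.2 Axially invariant distances of $L^1$ type

**Definition 3.1.** A nonzero pseudo-metric $D$ on $\mathcal P(B)$ is *of $L^1$ type* if
$$D(\mu,\nu)=\int_\Omega\Big|\int_Bf(y,z)\,d(\mu-\nu)(y)\Big|\,dz$$
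for a $\sigma$-finite standard Borel space $(\Omega,dz)$ and a measurable $f$ with $\sup_y\|f(y,\cdot)\|_1<\infty$. It is *axially invariant* if there is a unit vector $e$ such that $D(Q\sharp\mu,Q\sharp\nu)=D(\mu,\nu)$ for all $Q\in\mathrm{SO}(d)$ with $Qe=e$. Its *diameter*, *normalization* and *resolution modulus* are
$$\operatorname{diam}D=\sup_{y,y'\in B}D(\delta_y,\delta_{y'}),\qquad \overline D=\frac D{\operatorname{diam}D},\qquad\omega_D(r)=\sup_{|y-y'|\le r}\overline D(\delta_y,\delta_{y'}).$$

Such a $D$ is jointly convex, and $\omega_D$ is subadditive because $B$ is convex. Hence, for any coupling $Y\sim\mu$, $Y'\sim\nu$ and any $r>0$,
$$\overline D(\mu,\nu)\le\mathrm{TV}(\mu,\nu),\qquad\overline D(\mu,\nu)\le\Big(1+\frac{\mathbb E|Y-Y'|}r\Big)\,\omega_D(r).\tag{2}$$

**Proposition 3.2.**

1. *For every invariant splitting map $\alpha$ and every root $x$, the distance $\mathrm{TSW}^\alpha_x$ is of $L^1$ type and axially invariant.*
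2. *For the softmax map with $\beta<\infty$ and $x\in B$, its modulus satisfies $\omega(r)\le C(1+\beta)\sqrt{\log(2k)}\;r$.*
3. *For the nearest-line map with $x=0$, independent directions, $d\ge4$ and $2\le k\le e^d$, it satisfies $\omega(r)\le C\sqrt{\log k}\;r$.*

The proof is in Appendix B.1.

*Remark 1.* The class also contains $\mathrm{SW}_1$, which is the case $k=1$, and $G_s$ itself. It contains the maximum mean discrepancy of any continuous rotation-invariant kernel, with $f$ a Gaussian process. We do not treat distances whose directions are optimized for the given pair of measures, or transport of order $p>1$.

## 4 Gaussian Noise Dominates Invariant Splitting Maps

The main theorem says that the noisy data can be turned back into measures that $D$ can hardly tell from the original ones.

**Theorem 4.1.** *Let $D$ be an axially invariant distance of $L^1$ type on $\mathcal P(B)$, let $s\ge1$, and let $\mu,\nu\in\mathcal P(B)$. There is a Markov kernel $\mathsf K$ from $\mathbb R^{d+1}$ to $B$, depending on $D,s,\mu,\nu$, such that*
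$$\overline D(\mu,\mathsf K\Gamma_s\mu)+\overline D(\nu,\mathsf K\Gamma_s\nu)\le C\sqrt{\omega_D(s^{-1/4})}.\tag{3}$$
*Consequently,*
$$\overline D(\mu,\nu)\le G_s(\mu,\nu)+C\sqrt{\omega_D(s^{-1/4})}.\tag{4}$$

The proof is in Appendix B.2. The kernel computes a posterior mean from part of the noisy observation. It uses the rest to estimate three numbers: the norm of the point, and its components along that mean and along $e$. All other coordinates are filled in isotropically at random.

To show that $D$ does not notice this, we view the features of $D$ as the output of a channel. The posterior covariance stays small even when this output is revealed. A Poincaré inequality on the rotation group turns this into (3).

*Remark 2.* If $\omega_D(r)\le\Lambda r$, the error in (4) is $C(\Lambda^4/s)^{1/8}$. For the softmax map with root in $B$, it is therefore small once $s\gg(1+\beta)^4\log^2(2k)$, whatever the dimension.

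*Remark 3.* The quantity $G_s$ does not involve the root, and (4) holds for each root. It therefore applies to a root chosen after seeing the data. After multiplication by the diameter, it can also be integrated against any root distribution with finite first moment. This covers the uniform and Gaussian roots of Tran et al. (2025). No translation invariance of the distance is used.

## 5 Universality of the Distance-Based Splitting Map

### 5.1 Db-TSW simulates the Gaussian observation

**Theorem 5.1.** *Let $2\le k\le e^d$, $d\log k\le\beta\le\infty$ and $s\ge1$. For all $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$,*
$$\overline{\text{Db-TSW}}_{k,\beta}(\mu,\nu)\ge G_s(\mu,\nu)-C\sqrt{\frac s{\log k}}.$$

The proof is in Appendix B.3. The two theorems together compare Db-TSW with all of its invariant competitors, pair by pair.

**Corollary 5.2.** *Let $r,\varepsilon\in(0,1]$, $k=\lceil\exp(r^{-4}\varepsilon^{-2})\rceil$ and $n=\max\{d+1,\lceil\log k\rceil\}$. Let $\iota:B\to\mathbb S^{n-1}$ be $\Phi/\sqrt2$ padded with zeros. Take independent directions in $\mathbb R^n$ and $\beta\ge n\log k$. Then every axially invariant $D$ of $L^1$ type with $\omega_D(r)\le\varepsilon^2$ satisfies*
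$$\overline D(\mu,\nu)\le\overline{\text{Db-TSW}}_{k,\beta}(\iota\sharp\mu,\iota\sharp\nu)+C\varepsilon\qquad\text{for all }\mu,\nu\in\mathcal P(B).$$
*If $\mu,\nu$ are supported on $\mathbb S^{d-1}$ and $k\le e^d$, the same holds in $\mathbb R^d$ without the lift.*

*Remark 4.* The number of lines is large, but it depends on neither $d$ nor $D$. Placing a line close to every point of the sphere, which is the obvious way to obtain such a bound, takes exponentially many lines in $d$.

### 5.2 Sharp noise levels

**Theorem 5.3.** *Let $D_k=\text{Db-TSW}_{k,\infty}$ with independent directions, $d\ge4$ and $2\le k\le e^d$. If $\varepsilon\in(0,1]$ and $\varepsilon^2\log k\ge1$, then for all $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$,*
$$G_{\varepsilon^2\log k}(\mu,\nu)-C\varepsilon\ \le\ \overline{D_k}(\mu,\nu)\ \le\ G_{\varepsilon^{-8}\log^2k}(\mu,\nu)+C\varepsilon .$$
*Both orders in $k$ are sharp. Let $s_k\ge1$ and $k\to\infty$, and allow $d$ to depend on $k$.*

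1. *If $s_k/\log k\to\infty$, there are pairs on the sphere with $\overline{D_k}\to0$ and $G_{s_k}\to1$.*
2. *If $s_k/\log^2k\to0$, there are pairs on the sphere with $\overline{D_k}\to1$ and $G_{s_k}\to0$.*

*In particular, (4) is false if $s^{-1/4}$ is replaced by $s^{-\gamma}$ for any $\gamma>1/4$.*

Corollary 5.2 and Theorem 5.3 are proved in Appendix B.4.

## 6 The Number of Lines Needed in High Dimension

We now allow splitting maps of arbitrary resolution and restrict the data instead. Call $\mu\in\mathcal P(\mathbb S^{d-1})$ *$\kappa$-sub-Gaussian* if $\int\exp(d\langle y,v\rangle^2/\kappa^2)\,d\mu(y)\le2$ for every unit vector $v$.

**Theorem 6.1.** *Let $d\ge3$ and let the root be the origin.*

1. *For every invariant splitting map $\alpha$ on $k$ lines and all $\kappa$-sub-Gaussian $\mu,\nu\in\mathcal P(\mathbb S^{d-1})$,*
$$\overline{\mathrm{TSW}^\alpha_0}(\mu,\nu)\le C\kappa\,\frac{\log(kd)}{\sqrt d}.$$
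2. *Let $d$ be even, and let $\mu,\nu$ be uniform on the unit spheres of two orthogonal subspaces of dimension $d/2$. Take independent directions, $\log k=A\sqrt d$ with $1\le A\le\sqrt d$, and $\beta\ge d\log k$. Then*
$$\overline{\text{Db-TSW}}_{k,\beta}(\mu,\nu)\ge1-CA^{-2/5}.$$

The proof is in Appendix B.5. The mechanism in part 2 is that of Raz's protocol.

*Remark 5.* For even $d$, consider the uniform measures on the sphere, on a coordinate subsphere $\mathbb S^{d/2-1}$, on the torus $(\sqrt{2/d}\,\mathbb S^1)^{d/2}$, and on the finite set $\{\pm d^{-1/2}\}^d$. All four are $C$-sub-Gaussian. Their $\mathrm W_1$ distances stay bounded below as $d\to\infty$, as the $1$-Lipschitz function $\|y\|_1/\sqrt d$ shows, and their supports have different topology. With root $0$ and $\exp(o(\sqrt d))$ lines, their normalized distances tend to zero under every invariant splitting map.

## 7 Conclusion

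Up to an additive error, an invariant splitting map of given resolution separates measures on the ball no better than one Gaussian observation at a dimension-free noise level. After a lift to a sphere, the distance-based softmax map with enough lines and low temperature separates them at least as well as that observation. These statements concern normalized population distances. They do not address relative errors between very close measures, or Monte Carlo cost. It remains open whether $\log k$ of order $r^{-2}$ suffices in Corollary 5.2 for fixed $\varepsilon$. By Theorem 5.3, this cannot be obtained by improving the exponent in Theorem 4.1.

## Appendix A. Background

Spheres and compact groups carry their invariant probability measures. We write $\operatorname{Ent}P=\int P\log P-\int P\,\log\int P$, and $I(\cdot\,;\cdot)$ for mutual information.

**A.1 Spheres.** On $\mathbb S^n$,
$$\operatorname{Var}g\le\frac1n\int|\nabla g|^2,\qquad\operatorname{Ent}g^2\le\frac2n\int|\nabla g|^2.$$
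The first inequality holds with the same constant on products of such spheres (Bakry et al., 2014).

**A.2 Rotation groups.** On a compact connected manifold with Ricci curvature at least $\lambda>0$,
$$\int\Big|P-\int P\Big|\le\frac C{\sqrt\lambda}\int|\nabla P|$$
(Bakry & Ledoux, 1996). We give $\mathrm{SO}(n)$ the bi-invariant metric in which the matrices $A_{ij}=e_ie_j^\top-e_je_i^\top$, $i<j$, are orthonormal. Its Ricci curvature is $(n-2)/2$. For $|y|=1$, its Laplacian sends $Q\mapsto b(Qy)$ to $Q\mapsto(\Delta b)(Qy)$, where $\Delta$ is the spherical Laplacian.

**A.3 Gaussian channels.** Let $Y$ be bounded, $\xi_t=\sqrt t\,Y+Z$, and $\operatorname{mmse}(t)=\mathbb E|Y-\mathbb E[Y|\xi_t]|^2$. Then
$$I(Y;\xi_t)=\frac12\int_0^t\operatorname{mmse}(\tau)\,d\tau,\qquad\operatorname{mmse}'(t)=-\mathbb E\|\operatorname{Cov}(Y|\xi_t)\|_F^2 .$$
See Guo et al. (2005) for the first identity and El Alaoui & Montanari (2022) for the second. We also use $\mathrm{TV}(a+Z,a'+Z)\le|a-a'|$. This total variation tends to $1$ as $|a-a'|\to\infty$.

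**A.4 Largest projection.** For either sampler and any unit vector $u$, the variable $T_*=\max_i|\langle\theta_i,u\rangle|$ satisfies
$$\mathbb ET_*\le C\sqrt{\log(2k)/d},\qquad\mathbb ET_*\ge c\sqrt{(\log k)/d}\quad\text{if }k\le e^d .$$
The upper bound is the usual maximal inequality for sub-Gaussian variables. For the lower bound with independent directions, write $\theta_i=Z_i/|Z_i|$. Norms and directions are independent, so
$$c\sqrt{\log k}\le\mathbb E\max_i|\langle Z_i,u\rangle|\le\mathbb E\max_i|Z_i|\cdot\mathbb ET_*\le\big(\sqrt d+\sqrt{2\log k}\big)\,\mathbb ET_* .$$
For orthonormal directions, the projections have the law of $k$ coordinates of $Z/|Z|$, and the same argument applies.

## Appendix B. Theoretical Proofs

### B.1 Proof of Proposition 3.2

**Part 1.** Formula (1) has the required form, with $\|f(y,\cdot)\|_1\le1+|x|$. The distance is nonzero because two distinct points almost surely have different coordinates on every line.

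Choose a unit vector $e$ with $x\in\mathbb Re$. If $Qe=e$, then $Q\mathcal L$ has the same root and the same law as $\mathcal L$. By invariance of $\alpha$, the natural isometry $\mathcal L\to Q\mathcal L$ carries $\mathcal R^\alpha_{\mathcal L}\mu$ to $\mathcal R^\alpha_{Q\mathcal L}(Q\sharp\mu)$. This proves axial invariance.

**Part 2.** Distances to lines are $1$-Lipschitz, so $\sum_i|\alpha_i(y,\mathcal L)-\alpha_i(y',\mathcal L)|\le2\beta|y-y'|$. Moving mass first along each line and then through the root gives
$$\mathrm W_1(\mathcal R^\alpha_{\mathcal L}\delta_y,\mathcal R^\alpha_{\mathcal L}\delta_{y'})\le\max_i|\langle y-y',\theta_i\rangle|+2\beta|y-y'|\max_i|\langle y'-x,\theta_i\rangle|.$$
By A.4, the expectation is at most $C(1+\beta)\sqrt{\log(2k)/d}\,|y-y'|$.

Now pick $y\in B$ with $|y-x|\ge1$, and put $t_i=\langle y-x,\theta_i\rangle$. The weights $\alpha_i$ are ordered like the numbers $|t_i|$. Hence the diameter is at least
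$$\mathrm{TSW}^\alpha_x(\delta_y,\delta_x)=\mathbb E\sum_i\alpha_i|t_i|\ge\mathbb E\,\frac1k\sum_i|t_i|\ge\frac c{\sqrt d}.$$

**Part 3.** Write $D$ for the distance. Let $u,w$ be orthonormal and $u'=u\cos\varphi+w\sin\varphi$, with $\varphi>0$ small. Put $a_i=\langle\theta_i,u\rangle$. Then
$$\langle\theta_i,u'\rangle=a_i\cos\varphi+\sqrt{1-a_i^2}\;z_i\sin\varphi,$$
where the $z_i\in[-1,1]$ are independent of all the $a_j$, and $\mathbb E|z_i|\le(d-1)^{-1/2}$. Let $i_*$ and $i_*'$ index the lines nearest to $u$ and $u'$, so that $T_*=|a_{i_*}|$. Using the symmetry between $u$ and $u'$,
$$D(\delta_u,\delta_{u'})\le(1-\cos\varphi)+\frac{\varphi}{\sqrt{d-1}}+2\,\mathbb E\big[T_*\mathbf 1\{i_*\ne i_*'\}\big].$$

Let $F$ be the distribution function of $|a_1|$. Its density $F'(t)=c_d(1-t^2)^{(d-3)/2}$ is continuous and vanishes at $1$. If $i_*=1$ and $i_*'=2$, then
$$|a_1|-(|z_1|+|z_2|)\tan\varphi\le|a_2|\le|a_1|,\qquad|a_j|\le|a_1|\ \text{ for }j>2.$$
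Summing over ordered pairs of indices and using dominated convergence,
$$\limsup_{\varphi\to0}\frac{\mathbb E[T_*\mathbf 1\{i_*\ne i_*'\}]}\varphi\le\frac{2\Xi}{\sqrt{d-1}},\qquad\Xi=k(k-1)\int_0^1tF'(t)^2F(t)^{k-2}\,dt.$$
Integration by parts gives
$$\Xi=-\int_0^1kF^{k-1}\,(tF')'\,dt=(d-3)\,\mathbb E\frac{T_*^2}{1-T_*^2}-1 .$$

The last ratio has the law of $\max_i\gamma_i^2/\chi_i^2$. Here the $\gamma_i$ are standard normal, the $\chi_i^2$ are chi-squared with $n=d-1\ge3$ degrees of freedom, and all are independent. We have $\mathbb E\max_i\gamma_i^2\le C\log k$. By Jensen's inequality, Stirling's formula and $k\le e^d$,
$$\mathbb E\max_i\chi_i^{-2}\le\big(k\,\mathbb E\chi_1^{-2n/3}\big)^{3/n}=\frac{k^{3/n}}2\Big(\frac{\Gamma(n/6)}{\Gamma(n/2)}\Big)^{3/n}\le\frac Cd .$$
Thus $\Xi\le C\log k$. By rotation invariance and the triangle inequality along great circles,
$$D(\delta_u,\delta_{u'})\le C\,\frac{\log k}{\sqrt d}\,|u-u'|\qquad\text{for all unit vectors }u,u'.$$

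For $0\le\rho\le\rho'\le1$, homogeneity of the nearest-line map gives
$$D(\delta_{\rho u},\delta_{\rho'u'})\le\rho\,D(\delta_u,\delta_{u'})+(\rho'-\rho)\,\mathbb ET_* .$$
Both $\rho|u-u'|$ and $\rho'-\rho$ are at most $|\rho u-\rho'u'|$. Finally, $\operatorname{diam}D\ge D(\delta_u,\delta_0)=\mathbb ET_*\ge c\sqrt{(\log k)/d}$. ∎

### B.2 Proof of Theorem 4.1

We need two lemmas. In the first, the conditioning includes side information while the centering does not.

**Lemma B.1.** *Let $Y\in B$ and $X$ be jointly distributed. Let $\xi_t=\sqrt t\,Y+Z$ and $m_t=\mathbb E[Y|\xi_t]$. For every $s_0>0$ there is $t\in[0,s_0]$ such that*
$$\mathbb E\,\big\|\mathbb E[(Y-m_t)(Y-m_t)^\top\mid\xi_t,X]\big\|_{\rm op}\le\frac1{\sqrt{s_0}}+\frac{2I(Y;X)}{s_0}.$$

*Proof.* Let $m_t'=\mathbb E[Y|\xi_t,X]$. The matrix in question equals
$$\operatorname{Cov}(Y|\xi_t,X)+(m_t'-m_t)(m_t'-m_t)^\top .$$
The second identity of A.3, applied conditionally on $X$, gives $\int_0^{s_0}\mathbb E\|\operatorname{Cov}(Y|\xi_t,X)\|_F^2\,dt\le1$. So the expected operator norm of the first term has average at most $s_0^{-1/2}$ over $[0,s_0]$.

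For the second term, $\mathbb E|m_t'-m_t|^2=\mathbb E|Y-m_t|^2-\mathbb E|Y-m_t'|^2$. The first identity of A.3 and the Markov chain $X\to Y\to\xi_{s_0}$ give
$$\frac12\int_0^{s_0}\mathbb E|m_t'-m_t|^2\,dt=I(Y;\xi_{s_0})-I(Y;\xi_{s_0}|X)=I(X;\xi_{s_0})\le I(Y;X).$$
Choose $t$ at which the sum of the two expectations is at most its average. ∎

Let $V\subset\mathbb R^d$ be a subspace with orthonormal basis $(e_i)$. For a function $P$ of a rotation, let $\nabla_VP(Q)$ be the vector with entries $\frac d{d\tau}P(Qe^{\tau A_{ij}})|_{\tau=0}$, $i<j$.

**Lemma B.2.** *Let $g\in C^1(\mathbb R^d)$, $\pi\in\mathcal P(B)$, and $P(Q)=\int g(Qy)^2\,d\pi(y)$. Then*
$$|\nabla_VP(Q)|^2\le8\int|\nabla g(Qy)|^2\,d\pi(y)\cdot\sup_{v\in V,\ |v|=1}\int g(Qy)^2\langle y,v\rangle^2\,d\pi(y).$$

*Proof.* The entries of $\nabla_VP$ are $M_{ij}-M_{ji}$, where
$$M_{ij}=2\int\langle\nabla g(Qy),Qe_i\rangle\;g(Qy)\langle y,e_j\rangle\,d\pi(y).$$
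Pair the $i$-th row of $M$ with a unit vector of $V$ and apply Cauchy–Schwarz. This bounds the squared norm of that row by $4\int\langle\nabla g(Qy),Qe_i\rangle^2d\pi$ times the supremum in the statement. Sum over $i$ and use $\sum_{i<j}(M_{ij}-M_{ji})^2\le2\|M\|_F^2$. ∎

*Proof of Theorem 4.1.* Assume $\operatorname{diam}D=1$. Put
$$\eta=s^{-1/4}\le1,\qquad w=\omega_D(\eta)\le1 .$$
Inequality (4) follows from (3) and the triangle inequality, because (2) gives
$$D(\mathsf K\Gamma_s\mu,\mathsf K\Gamma_s\nu)\le\mathrm{TV}(\mathsf K\Gamma_s\mu,\mathsf K\Gamma_s\nu)\le G_s(\mu,\nu).$$

If $d\le4$, let $\mathsf K$ divide the first $d$ coordinates by $\sqrt s$ and project onto $B$. The expected displacement is at most $2\eta$, so (2) gives (3). From now on $d\ge5$. Let $H$ be the group of rotations that fix the axis $e$.

**Step 1: smoothing the features.** Replace $\Omega$ by $\Omega\times\{\pm\}$, and define $p(y,(z,\pm))=(f(y,z)-f(0,z))_\pm$. We keep the notation $(\Omega,dz)$ for the doubled space. Then $p\ge0$ and
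$$\|p(y)\|_1\le1,\qquad\|p(y)-p(y')\|_1=D(\delta_y,\delta_{y'}),\qquad D(\pi,\pi')\le\Big\|\int p\,d(\pi-\pi')\Big\|_1 .$$
Extend $p$ to $\mathbb R^d$ through the nearest-point projection onto $B$, and set
$$g(y,z)=\mathbb E\sqrt{p(y+\eta Z/\sqrt d,\,z)}.$$
For almost every $z$ we have $\int p(y,z)e^{-|y|}dy<\infty$, so $g(\cdot,z)$ is smooth.

Let $F=\sqrt{p(y+\eta Z/\sqrt d)}-\sqrt{p(y)}$. The inequality $(\sqrt a-\sqrt b)^2\le|a-b|$ and (2) give $\mathbb E\|F\|_2^2\le2w$. Moreover $g(y)-\sqrt{p(y)}=\mathbb EF$ and $\nabla g(y)=(\sqrt d/\eta)\,\mathbb E[ZF]$. Bessel's inequality gives $|\mathbb E[ZF]|^2\le\mathbb EF^2$. Therefore, for every $y$,
$$\|g(y)\|_2\le1,\qquad\|g(y)^2-p(y)\|_1\le2\sqrt{2w},\qquad\int|\nabla g(y,z)|^2\,dz\le2dw\sqrt s.\tag{5}$$

For $y=ae+v\in B$ with $v\perp e$, define $[y]$ by rounding $a$ and $|v|$ toward zero to multiples of $\eta$, keeping the direction of $v$. Then $[y]\in B$, $|[y]-y|\le2\eta$, and $[Qy]=Q[y]$ for $Q\in H$. The rounded points fill at most $N\le6\sqrt s$ orbits of $H$.

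Put $q(y,z)=g([y],z)^2$. Then $\|q(y)-p(y)\|_1\le2\sqrt{2w}+2w\le5\sqrt w$. By invariance of $D$, for all $\pi,\pi'\in\mathcal P(B)$,
$$D(\pi,\pi')\le\int_H\int_\Omega\Big|\int q(Qy,z)\,d(\pi-\pi')(y)\Big|\,dz\,dQ+10\sqrt w.\tag{6}$$

**Step 2: the features carry little information.** Let $J$ be a fair bit. Let $Y$ have law $\mu$ given $J=0$ and law $\nu$ given $J=1$. Given $(J,Y)$, let $U$ have density $q(QY,z)$ on $H\times\Omega$, and let it take a dummy value with the remaining probability.

For each of the $N$ orbits $O$, let $\lambda_O$ be the law whose density at $(Q,z)$ is the average of $g(\cdot,z)^2$ over $O$, again with the remaining mass at the dummy value. Suppose $[y]\in O$. Then $Q[y]$ is uniform on $O$ for uniform $Q\in H$, and the law of $U$ given $Y=y$ has the same dummy mass as $\lambda_O$. The orbit is a point or a $(d-2)$-sphere of radius at most one. By A.1 and (5),
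$$\mathrm{KL}\big(\operatorname{law}(U|Y=y)\,\|\,\lambda_O\big)=\int_\Omega\operatorname{Ent}_O\,g(\cdot,z)^2\,dz\le\frac{4dw\sqrt s}{d-2}\le7\sqrt s .$$
Taking the uniform mixture of the $\lambda_O$ as reference law, we obtain
$$I(Y;J,U)\le\log2+\log N+7\sqrt s\le10\sqrt s .$$

Apply Lemma B.1 with $X=(J,U)$ and $s_0=s/2$. It gives $t\le s/2$ such that, with $\xi=\sqrt t\,Y+Z$ and $m=\mathbb E[Y|\xi]$,
$$\mathbb E\|\Sigma\|_{\rm op}\le\frac{42}{\sqrt s},\qquad\text{where }\ \Sigma=\mathbb E\big[(Y-m)(Y-m)^\top\mid\xi,J,U\big].\tag{7}$$

**Step 3: the posterior can be symmetrized.** Choose, measurably in $\xi$, a subspace $V$ of dimension $d-2$ orthogonal to $e$ and $m$. It does not depend on $J$ or $U$, and $\mathrm{SO}(V)\subset H$. Let $\pi$ be the law of $Y$ given $(\xi,J)$. Let $\pi^V$ be the average of $R\sharp\pi$ over $R\in\mathrm{SO}(V)$. We claim that
$$\mathbb E\,D(\pi,\pi^V)\le C\sqrt w.\tag{8}$$

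Put $P(Q,z)=\int q(Qy,z)\,d\pi(y)$. This is the density of $U$ given $(\xi,J)$. The corresponding function for $\pi^V$ is $\int P(QR,z)\,dR$. The group $\mathrm{SO}(V)$ has Ricci curvature $(d-4)/2\ge d/10$. Apply A.2 to $R\mapsto P(QR,z)$, integrate in $Q$ and $z$, and use right invariance of the Haar measure on $H$. With (6), this gives
$$D(\pi,\pi^V)\le\frac C{\sqrt d}\int_H\int_\Omega|\nabla_VP(Q,z)|\,dz\,dQ+10\sqrt w.\tag{9}$$

For $v\in V$ we have $|\langle[y],v\rangle|\le|\langle y,v\rangle|=|\langle y-m,v\rangle|$. By Bayes' formula,
$$\int q(Qy,z)\,(y-m)(y-m)^\top\,d\pi(y)=P(Q,z)\,\Sigma,$$
where $\Sigma$ is evaluated at $U=(Q,z)$. Lemma B.2, applied to the image of $\pi$ under $[\,\cdot\,]$, therefore yields
$$|\nabla_VP(Q,z)|^2\le8\int|\nabla g(Q[y],z)|^2\,d\pi(y)\cdot P(Q,z)\,\|\Sigma\|_{\rm op}.$$
Apply Cauchy–Schwarz jointly in $(\xi,J,Q,z)$, and then (5) and (7):
$$\mathbb E\int_H\int_\Omega|\nabla_VP|\,dz\,dQ\le\Big(8\cdot2dw\sqrt s\cdot\frac{42}{\sqrt s}\Big)^{1/2}\le C\sqrt{dw}.$$
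The dimension cancels in (9), which proves (8).

**Step 4: the kernel.** Given all the variables so far, let $v$ be uniform on the unit sphere of $V$. With $\Pi$ denoting orthogonal projection, put
$$Y^\circ=\Pi_{V^\perp}Y+|\Pi_VY|\,v .$$
Its law given $(\xi,J)$ is $\pi^V$. Let $\mu^\circ,\nu^\circ$ be its laws given $J=0,1$. By convexity and (8),
$$D(\mu,\mu^\circ)+D(\nu,\nu^\circ)\le C\sqrt w.\tag{10}$$

Let $b$ be the orthogonal projection of $\Phi(Y)$ onto the three-dimensional space $V^\perp\times\mathbb R$. Then $|\Pi_VY|^2=2-|b|^2$. Also, $b$ lies in the convex set
$$\mathcal C=\{b\in V^\perp\times\mathbb R:\ |b|^2\le2,\ b_{d+1}\ge1\}.$$
Take a second observation $\xi'=\sqrt{s/2}\,\Phi(Y)+Z'$ with independent noise. Project $\xi'/\sqrt{s/2}$ onto $V^\perp\times\mathbb R$ and then onto $\mathcal C$, and call the result $\hat b$. Since $Z'$ is independent of $V$, we have $\mathbb E|\hat b-b|\le\sqrt{6/s}$. Define
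$$\hat Y=(\hat b_1,\dots,\hat b_d)+\sqrt{2-|\hat b|^2}\;v .$$
Then $|\hat Y|^2=2-\hat b_{d+1}^2\le1$, and
$$\mathbb E|\hat Y-Y^\circ|\le\mathbb E|\hat b-b|+\mathbb E\big(2\sqrt2\,|\hat b-b|\big)^{1/2}\le C\eta .$$
By (2), replacing $Y^\circ$ with $\hat Y$ changes the left side of (10) by at most $Cw$.

It remains to generate $\hat Y$ from a single observation $\zeta=\sqrt s\,\Phi(Y)+Z_0$. With a fresh Gaussian vector $Z_1$, the vectors $(\zeta\pm Z_1)/\sqrt2$ equal $\sqrt{s/2}\,\Phi(Y)$ plus independent standard noises. Use one of them as $\xi'$. From the other, obtain $\xi$ by dropping the last coordinate, multiplying by $\sqrt{2t/s}$, and adding fresh noise of variance $1-2t/s$. The point $\hat Y$ is built from $(\xi,\xi')$ and independent randomness, without using $J$. This defines $\mathsf K$ and proves (3). ∎

### B.3 Proof of Theorem 5.1

We may assume $\log k\ge C_0s$ for a large absolute constant $C_0$, since otherwise the claim is trivial.

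Fix a unit vector $u$. Draw $\mathcal L$, and then draw an index $i$ from $\alpha(u,\mathcal L)$. Let $\Theta=\pm\theta_i$, with the sign chosen so that $T=\langle\Theta,u\rangle\ge0$. Put $S=\sqrt{1-T^2}=\operatorname{dist}(u,l_i)$. By invariance, the law of $T$ does not depend on $u$, and $\Theta=Tu+Sv$ with $v$ uniform on the unit sphere of $u^\perp$. Let $h=\mathbb ET$ and $h'=\mathbb ES$.

**Step 1: the selected angle concentrates.** Let $T_*$ be as in A.4 and $S_*=\sqrt{1-T_*^2}=\min_j\operatorname{dist}(u,l_j)$. For independent directions, both are $1$-Lipschitz functions on $(\mathbb S^{d-1})^k$. For orthonormal directions, they have the laws of $1$-Lipschitz functions of a uniform point $u$, with the frame held fixed. By A.1, both variances are at most $2/d$.

The softmax weights minimize $\sum_j\alpha_j\operatorname{dist}(u,l_j)+\beta^{-1}\sum_j\alpha_j\log\alpha_j$. Hence $\mathbb E(S-S_*)\le(\log k)/\beta\le1/d$. Also $(T_*-T)^2\le T_*^2-T^2\le2(S-S_*)$. Together with A.4, and since $k$ is large,
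$$\mathbb E|T-h|+\mathbb E|S-h'|\le\frac C{\sqrt d},\qquad h\ge c\sqrt{\frac{\log k}d}.\tag{11}$$

**Step 2: the distance controls the law of the selected ray.** The number $h=h(\beta)$ is nondecreasing in $\beta$. Indeed, its derivative is minus an expected covariance of $T$ and $S$, and $S$ is a decreasing function of $T$. For $0\le\rho\le1$, the mass at $\rho u$ is sent to mean distance $\rho\,h(\rho\beta)\le h$ from the root. So the diameter of $\text{Db-TSW}_{k,\beta}$ is at most $2h$.

Let $\psi:\mathbb S^{d-1}\to[-1,1]$ be Borel. Consider the function on $\mathcal L$ whose value at distance $t$ along the ray $\pm\theta_j$ is $t\,\psi(\pm\theta_j)$. It is $1$-Lipschitz for the tree metric. Hence
$$\text{Db-TSW}_{k,\beta}(\mu,\nu)\ge\mathbb E_{u\sim\mu}[T\psi(\Theta)]-\mathbb E_{u\sim\nu}[T\psi(\Theta)].$$
Let $\Theta_\mu,\Theta_\nu$ be the laws of $\Theta$ when $u\sim\mu$ and $u\sim\nu$. Replace $T$ by $h$ using (11), and optimize over $\psi$:
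$$\overline{\text{Db-TSW}}_{k,\beta}(\mu,\nu)\ge\mathrm{TV}(\Theta_\mu,\Theta_\nu)-\frac C{\sqrt{\log k}}.\tag{12}$$

**Step 3: the selected ray simulates a Gaussian observation.** Put $a=\sqrt s/h$ and $\tau=ah'/\sqrt{d-1}$. By (11), both $a/\sqrt d$ and $\tau$ are at most $C\sqrt{s/\log k}$. In particular $\tau\le1/2$.

Let $\chi\ge0$ be independent of everything else, with $\chi^2$ chi-squared with $d-1$ degrees of freedom. Define
$$\zeta=a\Theta+\sqrt{1-\tau^2}\,Z,\qquad\zeta^\circ=\sqrt s\,u+\tau\chi v+\sqrt{1-\tau^2}\,Z .$$
The vector $\zeta^\circ$ is Gaussian with mean $\sqrt s\,u$ and covariance $I_d-\tau^2uu^\top$. Its law is therefore within $C\tau^2$ of that of $\sqrt s\,u+Z$ in total variation. Conditioning on everything except $Z$, the laws of $\zeta$ and $\zeta^\circ$ differ in total variation by at most
$$C\Big(a\,\mathbb E|T-h|+a\,\mathbb E|S-h'|+\tau\,\mathbb E\big|\chi-\sqrt{d-1}\big|\Big)\le C\sqrt{\frac s{\log k}} .$$
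These bounds are uniform in $u$, and $\zeta$ is generated from $\Theta$ without knowledge of $u$. Thus
$$G_s(\mu,\nu)\le\mathrm{TV}(\Theta_\mu,\Theta_\nu)+C\sqrt{s/\log k}.$$
Combining this with (12) finishes the proof. ∎

### B.4 Proof of Corollary 5.2 and Theorem 5.3

*Proof of Corollary 5.2.* Take $s=r^{-4}$. Theorem 4.1 gives $\overline D\le G_s+C\varepsilon$. Constant coordinates do not affect total variation after independent noise is added, so $G_s(\mu,\nu)=G_{2s}(\iota\sharp\mu,\iota\sharp\nu)$. Apply Theorem 5.1 in $\mathbb R^n$, noting that $2s/\log k\le2\varepsilon^2$. For the last assertion, apply it in $\mathbb R^d$ instead. ∎

*Proof of Theorem 5.3.* The lower bound is Theorem 5.1. For the upper bound, let $s=\varepsilon^{-8}\log^2k$. Proposition 3.2(3) gives $\omega(s^{-1/4})\le C\varepsilon^2$, and Theorem 4.1 applies.

For assertion 1, take two point masses at distance $r=(s_k\log k)^{-1/4}$. Then $\overline{D_k}\le Cr\sqrt{\log k}\to0$. On the other hand $r\sqrt{s_k}\to\infty$, so $G_{s_k}\to1$.

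For assertion 2, define $r$ by $r^4=1/(\sqrt{s_k}\log k)$. Then
$$r\to0,\qquad r^2\log k\to\infty,\qquad r^2\sqrt{s_k}\to0 .$$
Let $\mu=\delta_u$, and let $\nu$ be uniform on $\{u'\in\mathbb S^{d-1}:|u'-u|=r\}$. The nearest-line image of $\delta_u$ is almost surely a single atom, so
$$D_k(\mu,\nu)=\int D_k(\delta_u,\delta_{u'})\,d\nu(u').$$
Apply Theorem 5.1 to $\delta_u,\delta_{u'}$ with $s'=\sqrt{\log k}/r$. Since $s'r^2\to\infty$ and $s'/\log k\to0$, we get $\overline{D_k}(\mu,\nu)\to1$, uniformly in the admissible dimensions.

A point with law $\nu$ has the form $(1-r^2/2)u+r'v$, where $r'\le r$ and $v$ is a uniform unit vector in $u^\perp$. Therefore
$$G_{s_k}(\mu,\nu)\le r^2\sqrt{s_k}+\mathrm{TV}\big(\sqrt{s_k}\,r'v+Z,\ Z\big).$$
The $\chi^2$-divergence of the last two laws is $\mathbb E\exp(s_kr'^2\langle v,v'\rangle)-1$, with $v'$ an independent copy of $v$. For fixed $k$ it tends to $0$ as $d\to\infty$. Choosing $d$ large enough for each $k$ gives $G_{s_k}\to0$.

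Finally, suppose that (4) held with $s^{-\gamma}$ for some $\gamma>1/4$. Take $s_k=(\log k)^\lambda$ with $1/(2\gamma)<\lambda<2$. By Proposition 3.2(3), the error term tends to $0$. This contradicts assertion 2. ∎

### B.5 Proof of Theorem 6.1

**Part 1.** Let $\sigma$ be the uniform measure on $\mathbb S^{d-1}$. By the triangle inequality it suffices to compare $\mu$ with $\sigma$.

Fix $\mathcal L$ and $t\in(0,1)$. Let $a_1,\dots,a_N$, with $N=2k$, be the functions $\alpha_i(y,\mathcal L)\mathbf 1\{\pm\langle y,\theta_i\rangle>t\}$ on the sphere. Put $p=\sum_j\int a_j\,d\sigma\le1$. We claim that
$$\sum_j\int_{\mathrm{SO}(d)}\Big|\int a_j(Qy)\,d\mu(y)-\int a_j\,d\sigma\Big|\,dQ\le\frac{4\kappa}{\sqrt d}\;p\log\frac{4N}p.\tag{13}$$
Both sides vanish if $p=0$, so assume $p>0$. Set
$$b=a_j+\frac pN\in\Big[\frac pN,2\Big],\qquad\bar b=\int b\,d\sigma,\qquad\ell=\log\frac{4N}p .$$
Let $b_\tau=e^{\tau\Delta}b$ and $P_\tau(Q)=\int b_\tau(Qy)\,d\mu(y)$.

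The probability measure $b_\tau(Qy)\,d\mu(y)/P_\tau(Q)$ has density at most $2N/p$ with respect to $\mu$. By Jensen's inequality and the sub-Gaussian hypothesis, its second moment in every direction is at most $\kappa^2\ell/d$. Apply Lemma B.2 with $V=\mathbb R^d$ and $g=\sqrt{b_\tau}$, extended off the sphere with zero normal derivative. For $\tau>0$ this gives
$$\int\frac{|\nabla P_\tau|^2}{P_\tau}\,dQ\le\frac{2\kappa^2\ell}d\int\frac{|\nabla b_\tau|^2}{b_\tau}\,d\sigma .$$
By A.2, $P_\tau$ solves the heat equation on $\mathrm{SO}(d)$. The two integrals are therefore $-\frac d{d\tau}\operatorname{Ent}P_\tau$ and $-\frac d{d\tau}\operatorname{Ent}b_\tau$. Integrating over $\tau\in(0,\infty)$,
$$\operatorname{Ent}P_0\le\frac{2\kappa^2\ell}d\operatorname{Ent}b\le\frac{2\kappa^2\ell^2}d\,\bar b .$$
Pinsker's inequality now gives
$$\int|P_0-\bar b|\,dQ\le\big(2\bar b\operatorname{Ent}P_0\big)^{1/2}\le\frac{2\kappa\ell}{\sqrt d}\,\bar b .$$
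The numbers $\bar b$ sum to $2p$ over $j$, which proves (13).

Let $h=\mathbb E\sum_i\alpha_i(u,\mathcal L)|\langle u,\theta_i\rangle|$. By invariance it is the same for all unit vectors $u$, and so $h=\mathbb E_{\mathcal L}\int_0^1p\,dt$. Since the root is $0$, we have $\mathrm{TSW}^\alpha_0(\mu,\sigma)=\mathrm{TSW}^\alpha_0(Q\sharp\mu,\sigma)$ for every rotation $Q$. Average over $Q$, and use (1), (13) and the concavity of $p\mapsto p\log(4N/p)$:
$$\mathrm{TSW}^\alpha_0(\mu,\sigma)\le\frac{4\kappa}{\sqrt d}\;h\log\frac{8k}h .$$

The diameter is at least $\mathrm{TSW}^\alpha_0(\delta_u,\delta_0)=h$. For $d\ge3$, the density of $\langle u,\theta_i\rangle$ is at most $C\sqrt d$. A union bound then gives $h\ge\mathbb E\min_i|\langle u,\theta_i\rangle|\ge c/(k\sqrt d)$. Hence $\log(8k/h)\le C\log(kd)$, which proves part 1.

**Part 2.** Let $\Pi_1,\Pi_2$ be the projections onto the two subspaces, and let $\zeta=\sqrt s\,Y+Z$. The statistic $|\Pi_1\zeta|^2-|\Pi_2\zeta|^2$ has mean $s$ under $\mu$ and mean $-s$ under $\nu$. Its variance is $2d+4s$ in both cases. By Chebyshev's inequality,
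$$G_s(\mu,\nu)\ge1-\frac{4d+8s}{s^2}.$$
Take $s=A^{1/5}\sqrt d$ and apply Theorem 5.1. Each of $d/s^2$, $1/s$ and $\sqrt{s/\log k}$ is at most $A^{-2/5}$. ∎
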